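# No Hopf Bifurcation in Feedback Ising Networks with Bounded Degree and Local Wiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory predicts that homeostatic feedback turns the Ising critical point into an Andronov–Hopf bifurcation. We prove that, at fixed feedback strength, this cannot happen on networks with bounded degree and bounded symmetric couplings that fall into bounded pieces when a sufficiently small fraction of the nodes is removed. This class contains the lattices of every dimension and small-world networks with few enough shortcuts. At every positive temperature, the magnetization obeys a reverse Hölder inequality that is uniform in the system size $N$. Sustained macroscopic oscillations therefore have a minimum amplitude, and stationary states satisfy $\langle m^2\rangle\le C(1/N+\langle m^4\rangle)$. Near-equilibrium resting states are stable. On ferromagnetic nearest-neighbor lattices with small fixed feedback, started from the aligned state, we prove that large oscillations do occur at low temperature, so their onset is discontinuous. In contrast, on sufficiently strong regular expanders with feedback proportional to the degree, we construct periodic orbits of arbitrarily small amplitude. Networks with identical degrees can thus have synchronization transitions of different types.

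## I. Introduction

A collective rhythm can grow continuously out of a resting state, or it can appear abruptly at full size. The difference matters for neural systems. A continuous onset comes with a critical point and anomalously large fluctuations, whereas an abrupt onset allows rest and rhythm to coexist. It is natural to ask which feature of the wiring decides between the two.

The feedback Ising model is a minimal setting for this question. Its external field integrates the magnetization with a negative sign, and on the complete graph the ferromagnetic transition becomes a supercritical Hopf bifurcation [1–3]. Fits to brain recordings place the resting brain close to this point [4]. Poggialini, Topal, Lombardi and De Martino [5] extended the mean-field theory to heterogeneous graphs and expressed the Hopf line through moments of the degree distribution. They ask how network structure changes the type of criticality, and they take the Hopf scenario to hold on lattices as well.

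Beyond mean field the evidence is mixed. Square-lattice simulations with $N=10^4$ and feedback strength $10^{-4}$ suggested a continuous onset following Onsager's law [3]. Earlier preliminary simulations suggested that global feedback produces magnetic domains instead [1]. For the related Ising model with dissipation, a Hopf bifurcation is proved in mean field [6], and rhythmic behavior is proved on a ring whose temperature vanishes as its size grows [7]. We know of no earlier theorem on the order of the transition in a finite-dimensional feedback Ising model.

Here we study the microscopic dynamics at fixed temperature and feedback strength, and obtain three results.

1. On bounded-degree networks with local wiring, there is no Hopf bifurcation, supercritical or subcritical, at any temperature. Near-equilibrium resting states are stable (Theorem 1).
2. On ferromagnetic nearest-neighbor lattices with small feedback, the aligned initial state does oscillate at low temperature. Its amplitude therefore jumps as the temperature varies (Theorem 2).
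3. On strong enough regular expanders, with feedback proportional to the degree, arbitrarily small periodic orbits exist (Theorem 3).

The first result builds on two classical ideas. Linear systems with a completely monotone response are passive, so an integrator cannot destabilize them [8, 9]. Small entropy production forces local equilibrium [10, 11]. The difficulty is to obtain a nonlinear statement with no assumption on mixing or correlations, since critical, coarsening and glassy states must all be covered. We show that a small oscillation would dissipate more free energy than the feedback supplies.

Section II states and proves the theorems, and Sec. III discusses their scope. Two appendices contain standard estimates.

## II. Results

A *network* is a graph on $N$ nodes with degrees at most $\Delta$ and couplings $J_{ij}=J_{ji}\in[-1,1]$ on its edges. For spins $s_i=\pm1$, put $M=\sum_i s_i$ and $m=M/N$. Spin $i$ flips at rate $w_i$, and the field follows the magnetization:

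$$
w_i=\tfrac12(1-s_if_i),\qquad f_i=\tanh\Big[\beta\Big(\sum_jJ_{ij}s_j+h\Big)\Big],\qquad \dot h=-c\,m. \tag{1}
$$

Equivalently, each spin is redrawn at rate one with mean $f_i$. For $J_{ij}=1$ this is the continuous-time model of Ref. [5]. We write $\pi$ for the Gibbs measure at $h=0$ and $\mathrm{Ent}$ for relative entropy.

A *macroscopic trajectory* is a deterministic limit of $(m(t),h(t))$ along a subsequence $N\to\infty$, in probability and uniformly on bounded time intervals. The initial field is a fixed number, and the initial spins may be random. Such limits exist for all deterministic initial spins (Appendix A), and they satisfy $|\dot m|\le2$. The *amplitude* of a trajectory is

$$\mathcal A=\limsup_{t\to\infty}|m(t)|.$$

A Hopf bifurcation produces trajectories with arbitrarily small $\mathcal A>0$.

A network is *$(\delta,K)$-local* if removing at most $\delta N$ nodes leaves components of at most $K$ nodes. Sequences that are local for every $\delta>0$, with $K=K(\delta)$, are called hyperfinite [12]. Lattice tori are hyperfinite. So is any sequence embedded in $\mathbb R^d$ with boundedly many nodes per unit cube and total wire length $O(N)$, because a randomly shifted grid of mesh $R$ cuts $O(N/R)$ edges on average. Adding $\delta N/2$ arbitrary shortcuts to a $(\delta/2,K)$-local network leaves it $(\delta,K)$-local.

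Let $s^i$ be $s$ with spin $i$ flipped, and put $\partial_iF=\frac12s_i[F(s)-F(s^i)]$. At constant field the generator is $L_h=\sum_i(f_i-s_i)\partial_i$. We use the seminorms

$$
[F]_1=\max_i\|\partial_iF\|_\infty,\qquad [F]_*=\sum_i\|\partial_iF\|_\infty,\qquad [F]_2=[F]_1+\max_i[\partial_iF]_*.
$$

With a prescribed field, each grows by at most an $N$-independent factor over a bounded time (Lemma A).

### A. Absence of a Hopf bifurcation on local networks

**Theorem 1.** *Fix $\Delta,\Lambda\ge1$. There is $\delta=\delta(\Delta,\Lambda)>0$ such that, for every $K$, there is $C_*=C_*(\Delta,\Lambda,K)$ with the following properties. Let the networks be $(\delta,K)$-local, and let $\beta,c\in[1/\Lambda,\Lambda]$.*

*(a) If $|h(0)|\le\Lambda$, then for every initial spin law and all $N$ and $t$,*

$$
\boxed{\ \int_0^t\mathbb E\,m^2\,du\le C_*\Big(1+\frac tN+\int_0^t\mathbb E\,m^4\,du\Big).\ } \tag{2}
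$$

*(b) Every stationary law satisfies $\langle m^2\rangle\le C_*(1/N+\langle m^4\rangle)$.*

*(c) Every macroscopic trajectory with $|h(0)|\le\Lambda$ has either $\mathcal A=0$ or $\mathcal A\ge C_*^{-1/2}$.*

*(d) For every $a>0$ there is $\epsilon>0$ with the following property. Suppose a macroscopic trajectory has $|m(0)|+|h(0)|\le\epsilon$ and initial spin laws with $\mathrm{Ent}(\cdot|\pi)\le\epsilon N$. Then $|m(t)|+|h(t)|\le a$ for all $t$, and $m(t)\to0$.*

Part (c) excludes a Hopf bifurcation. Part (b) excludes its finite-size signature: if $\langle m^2\rangle\to0$ with bounded Binder ratio $\langle m^4\rangle/\langle m^2\rangle^2$, then $N\langle m^2\rangle$ stays bounded.

On hyperfinite networks, the initial states in (d) exist at every temperature. Cut the network into large bounded blocks and sample their zero-field Gibbs measures independently. Then $m(0)=0$ by symmetry, and the relative entropy is at most $2\beta$ times the number of cut edges.

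In the proof, we choose parameters in the order $\eta,T,\sigma,\delta$. Constants $C,\kappa>0$ depend only on $\Delta$ and $\Lambda$. Constants $C_T$ may also depend on $T$, and constants $C_K$ on all these parameters and on $K$. By Appendix B, there is $\Lambda'=\Lambda'(\Delta,\Lambda)\ge\Lambda$ such that

$$
\mathbb E\big[\,|h(t)|;\ |h(t)|>\Lambda'\big]\le C/N\qquad\text{for all }t. \tag{3}
$$

#### 1. The dissipation budget

Fix a time horizon $t_1$ and put $\ell=(1+N+t_1)^{-3}$. Perturb $h(0)$ by $\ell$ times an independent variable with a fixed smooth density supported in $[0,1]$. Under the natural coupling, the perturbed and original spins agree up to time $t_1$, except with probability at most $\beta N\ell t_1$. This changes the integrals in (2) by at most $\beta$ and does not affect macroscopic limits on $[0,t_1]$.

We may therefore assume that the state has a smooth density $p_t(s,h)$ with compact support. Put $a_i=p_tw_i$. The entropy production per node is

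$$
D(t)=\frac1{2N}\sum_{i,s}\int\big[a_i(s,h)-a_i(s^i,h)\big]\log\frac{a_i(s,h)}{a_i(s^i,h)}\,dh.
$$

Let $S(t)=\mathrm{Ent}(\text{law of }s(t)\,|\,\pi)/N$, so that $0\le S\le C$.

**Lemma 1.** *For $t\le t_1$,*

$$
S(t)+\int_0^tD\le \mathcal B(t)+\beta c\int_0^t\mathbb E\,m^2,\qquad
\mathcal B(t)=S(0)+\beta\,\mathbb E[hm]\Big|_0^t+\frac{C\log(1/\ell)}N. \tag{4}
$$

*Proof.* Differentiate $N^{-1}\mathbb E\log[p_t(s,h)/\pi(s)]-\beta\,\mathbb E[hm]$. By detailed balance, the flips contribute $-D$. For each $s$ the motion of $h$ is a translation. It leaves the first term unchanged and contributes $\beta c\,\mathbb E\,m^2$ through the second. To handle zeros of $p_t$, replace $\log p_t$ by $\log(p_t+\epsilon)$ and use Fatou's lemma, which preserves the inequality we need.

The first term equals $S(t)+N^{-1}\mathbb E\log p_t(h|s)$. The last expectation is at most $C\log(1/\ell)$ at time zero. At all times it is at least $-\log2-\mathbb E|h|$, by comparison with the density $e^{-|h|}/2$. ∎

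Thus the feedback supplies free energy at rate $\beta c\,m^2$ (compare Ref. [2]). Conversely, every macroscopic current costs dissipation.

**Lemma 2.** *Let $Y=N^{-1}\sum_i(f_i-s_i)g_i$ for functions $g_i(s,h)$. Suppose that, at every state,*

$$
|g_i|\le C_K,\qquad |\partial_ig_i|+|\partial_iY|\le C_K/N,\qquad \frac2N\sum_iw_ig_i^2\le\eta .
$$

*Then $\mathbb E\,Y^2\le2\eta D+C_K/N$ at each time.*

*Proof.* Let $\psi_i$ be the average of $g_iY$ over the two values of $s_i$. Then $|\psi_i-g_iY|\le C_K/N$. Since $f_i-s_i=-2s_iw_i$,

$$
\mathbb E\,Y^2=-\frac1N\sum_{i,s}\int s_i\big[a_i(s,h)-a_i(s^i,h)\big]\psi_i\,dh+O(C_K/N).
$$

Apply Cauchy–Schwarz together with $(a-a')^2\le\frac12(a+a')(a-a')\log(a/a')$. The sum is at most

$$
\Big(D\cdot\frac2N\sum_i\mathbb E\,w_i\psi_i^2\Big)^{1/2}\le\sqrt{\eta D\,\mathbb E\,Y^2}+\frac{C_K\sqrt D}{N}.
$$

Young's inequality finishes the proof. ∎

#### 2. Linear response of a block equilibrium

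Let $V_0$ be the set of removed nodes, so $|V_0|\le\delta N$, and assume $\delta\le1/2$. Fix the spins in $V_0$ and a field with $|h|\le\Lambda'$. The generator $\tilde L=\sum_{i\notin V_0}(f_i-s_i)\partial_i$ is reversible for the conditional Gibbs measure $\tilde\pi$, which is a product over the blocks. Its Dirichlet form is

$$
\mathcal E(F,G)=\sum_{i\notin V_0}\tilde\pi\big[(1-f_i^2)\,\partial_iF\,\partial_iG\big]=\sum_{i\notin V_0}\tilde\pi\big[2w_i\,\partial_iF\,\partial_iG\big].
$$

By the spectral theorem, there is a positive measure $\rho$ on $[0,\infty)$ with

$$
\tilde k(t):=\frac{\beta c}N\,\mathcal E(M,e^{t\tilde L}M)=\int e^{-\omega t}\rho(d\omega). \tag{5}
$$

The linearized feedback loop is $\dot{\tilde r}=-\tilde k*\tilde r$ with $\tilde r(0)=1$, where $*$ is convolution on $[0,t]$. In mean-field theory, $\rho$ is a single atom that reaches $\omega=0$ at the Hopf point. The next lemma shows that nothing similar happens here, however large the blocks are.

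**Lemma 3.** *For every $T>0$, with $C$ independent of $K$,*

$$
\tilde r(T)^2+\int_0^T\!\!\int_0^T\tilde r(T-t)\,\tilde r(T-u)\,\tilde k(t+u)\,dt\,du\le C/T. \tag{6}
$$

*Proof.* We first show that $\rho$ has mass away from zero. Its even moments are $\rho_{2n}=(\beta c/N)\,\mathcal E(\tilde L^nM,\tilde L^nM)$. The degree bound gives $\rho_0,\rho_4\le C$.

Since $|f_i|\le1-\kappa$, the function $\tilde LM=\sum_{i\notin V_0}(f_i-s_i)$ is at most $-\kappa N/2$ when all free spins are $+1$. It is at least $\kappa N/2$ when they are all $-1$. Flipping them one at a time gives

$$\sum_{i\notin V_0}\max|\partial_i\tilde LM|\ge\kappa N/2,$$

where the maxima run over the free spins. Each $\partial_i\tilde LM$ depends on at most $1+\Delta+\Delta^2$ free spins, and each pattern of these has $\tilde\pi$-probability at least $\kappa$. By Cauchy–Schwarz, $\rho_2\ge\kappa$. Now

$$\rho_2\le\omega_1^2\rho_0+\omega_2^2\,\rho([\omega_1,\omega_2])+\rho_4/\omega_2^2.$$

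Hence $\rho([\omega_1,\omega_2])\ge\kappa$ for some $0<\omega_1<\omega_2$ depending only on $\Delta$ and $\Lambda$.

Put $\phi_\omega(t)=\int_0^te^{-\omega(t-u)}\tilde r(u)\,du$. Then $\dot\phi_\omega=\tilde r-\omega\phi_\omega$ and $\dot{\tilde r}=-\int\phi_\omega\,d\rho$. The left side of (6) is $W(T)$, where

$$
W=\tilde r^2+\int\phi_\omega^2\,d\rho,\qquad \dot W=-2\int\omega\,\phi_\omega^2\,d\rho\le0 .
$$

For $\operatorname{Re}\xi>0$, the Laplace transform of $\tilde r$ is $1/(\xi+\hat k(\xi))$, with $\hat k(\xi)=\int(\xi+\omega)^{-1}d\rho$. We have $\operatorname{Re}\hat k\ge\kappa/(1+|\xi|)^2$ and $|\hat k|\le C/|\xi|$. The transform is therefore bounded by $C/(1+|\xi|)$. Plancherel's theorem gives $I:=\int_0^\infty\tilde r^2\le C$.

Finally, let $R$ and $\Phi_\omega$ be the primitives of $\tilde r$ and $\phi_\omega$ that vanish at zero. Since $\phi_\omega=R-\omega\Phi_\omega$,

$$
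\int_0^T\!\!\int\phi_\omega^2\,d\rho\,dt=-\int_0^TR\,\dot{\tilde r}\,dt-\frac12\int\omega\,\Phi_\omega(T)^2\,d\rho\le I+|R(T)\,\tilde r(T)|.
$$

It follows that $TW(T)\le\int_0^TW\le2I+\sqrt{I\,TW(T)}$. Thus $TW(T)\le4I$. ∎

#### 3. Departures from block equilibrium cost dissipation

For a state $(s,h)$, let $U_t=e^{tL_h}M$ and define

$$
k_t=\frac{\beta c}N\sum_i(1-f_i^2)\,\partial_iU_t,\qquad
B_{t,u}=\frac{2\beta c}N\sum_iw_i\,\partial_iU_t\,\partial_iU_u.
$$

Call the state *good* if $|h|\le\Lambda'$ and, for all $t,u\in[0,T]$,

$$
|e^{uL_h}k_t-\tilde k(t)|\le\sigma,\qquad |B_{t,u}-\tilde k(t+u)|\le\sigma. \tag{7}
$$

Here $\tilde k$ is the kernel (5) determined by $h$ and the spins of $s$ in $V_0$.

**Lemma 4.** *Given $T$ and $\sigma$, there is $\delta>0$, independent of $K$, such that*

$$\mathbb P(\text{the state at time }t\text{ is not good})\le C_K\,(D(t)+1/N).$$

*Proof.* Fix $|h|\le\Lambda'$ and the spins in $V_0$. For $t,u\le T$, Lemma A gives $[U_t]_2\le C_T$. Consequently $e^{uL_h}k_t$ and $B_{t,u}$ have $[\,\cdot\,]_1\le C_T/N$ and are $C_T$-Lipschitz in $(t,u)$.

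The operator $L_h-\tilde L$ involves only the nodes of $V_0$. Therefore

$$
[(L_h-\tilde L)U_t]_*\le C_T\delta N,\qquad
\Big|\frac d{du}\tilde\pi(e^{uL_h}k_t)\Big|=\big|\tilde\pi\big((L_h-\tilde L)e^{uL_h}k_t\big)\big|\le C_T\delta .
$$

By Duhamel's formula, the first bound gives $[U_t-e^{t\tilde L}M]_*\le C_T\delta N$. So the $\tilde\pi$-means of $e^{uL_h}k_t$ and $B_{t,u}$ are within $C_T\delta$ of $\tilde k(t)$ and $\tilde k(t+u)$, respectively. Choose $\delta$ with $C_T\delta\le\sigma/2$.

Under $\tilde\pi$ the blocks are independent and have at most $K$ nodes. McDiarmid's bounded-differences inequality [13], applied on a finite grid of $(t,u)$, gives $\tilde\pi(\text{not good})\le C_Ke^{-N/C_K}$.

Let $\nu$ be the actual law of the free spins, conditional on $h$ and the spins in $V_0$. Each block chain has at most $2^K$ states and flip rates at least $\kappa$. Its relative entropy is therefore at most $C_K$ times its entropy production. This modified logarithmic Sobolev inequality passes to products with the same constant [14]. Hence

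$$\mathbb E\big[\mathrm{Ent}(\nu|\tilde\pi);\ |h|\le\Lambda'\big]\le C_KND.$$

For any event $A$, the entropy inequality [15] states that

$$\nu(A)\le\frac{\mathrm{Ent}(\nu|\tilde\pi)+\log2}{\log(1+1/\tilde\pi(A))}.$$

Apply it to the states that are not good, take the average, and add (3). ∎

#### 4. The reverse Hölder inequality

Put $\eta=1/(8+14\Lambda^2)$. For every state $(s,h)$, let $r$ solve $\dot r=-k*r$ with $r(0)=1$, using the kernel $k_t(s,h)$. Define

$$
q_i=\int_0^Tr(T-t)\,\partial_iU_t\,dt,\qquad \Gamma=\frac2N\sum_iw_iq_i^2 .
$$

At a good state, Gronwall's inequality gives $|r-\tilde r|\le C_T\sigma$ on $[0,T]$. By (6) and (7),

$$r(T)^2+\beta c\,\Gamma\le C/T+C_T\sigma.$$

Choose $T$ large and then $\sigma$ small, so that $r(T)^2\le\eta$ and $\Gamma\le\eta$ at every good state.

Let $g_i=q_i\min(1,\sqrt{\eta/\Gamma})$, and let $Y$ be the corresponding current. A single flip changes $r$, $\Gamma$ and $L_hU_t/N$ by at most $C_T/N$. Moreover, $\partial_iU_t$ does not depend on $s_i$. Lemma 2 therefore applies to $Y$. At good states,

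$$Y=\frac1N\int_0^Tr(T-t)\,L_hU_t\,dt.$$

Now start the feedback process from a good state $(s,h)$, and keep $U$, $k$ and $r$ as defined at that state. For $\tau\le T$, Dynkin's formula gives

$$
m(\tau)=\frac{U_\tau(s)}N+\frac1N\int_0^\tau(L_{h(u)}-L_h)U_{\tau-u}(s(u))\,du+\text{martingale}.
$$

The martingale has variance at most $C_T/N$. Put $Z=\int_0^T|m|$, so that $|h(u)-h|\le cZ$ and $Z\le T$. Taylor expansion in the field gives

$$
\frac1N(L_{h(u)}-L_h)U_{\tau-u}(s(u))=-k_{\tau-u}(s(u),h)\int_0^um+O(C_TZ^2).
$$

A second use of Dynkin's formula shows that $k_t(s(u),h)$ differs from $(e^{uL_h}k_t)(s,h)$ by $O(C_TZ)$ plus a martingale of variance at most $C_T/N$. By (7), $(e^{uL_h}k_t)(s,h)$ is within $2\sigma$ of $k_t(s,h)$. Altogether,

$$
m(\tau)+(k*1*m)(\tau)=\frac{U_\tau(s)}N+e(\tau),\qquad
\mathbb E\,e(\tau)^2\le C_T\Big(\sigma^2\,\mathbb EZ^2+\mathbb EZ^4+\frac1N\Big).
$$

The Volterra equation $x+k*1*x=F$ has the solution $x=F+\dot r*F$. For differentiable $F$ this equals $rF(0)+r*\dot F$. Therefore

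$$
m(T)=r(T)\,m(0)+Y(s,h)+e(T)+(\dot r*e)(T). \tag{8}
$$

Apply (8) from time $t$, using the Markov property, and square it. Decrease $\sigma$ if necessary, so that the term proportional to $\sigma^2$ is at most $(\eta/T)\int_t^{t+T}\mathbb E\,m^2$. Then fix $\delta$ by Lemma 4.

If the state at time $t$ is not good, use instead $m(t+T)^2\le\zeta+m(t+T)^4/(4\zeta)$. Here $\zeta$ is $\eta$ divided by the constant of Lemma 4. Combining the two cases with Lemmas 2 and 4 gives

$$
\begin{aligned}
\mathbb E\,m(t+T)^2\le{}&3\eta\,\mathbb E\,m(t)^2+\frac\eta T\int_t^{t+T}\mathbb E\,m^2+7\eta D(t)\\
&+C_K\Big(\mathbb E\,m(t+T)^4+\int_t^{t+T}\mathbb E\,m^4+\frac1N\Big).
\end{aligned}
$$

Integrate over the starting time and insert (4). Since $\eta(4+7\beta c)\le1/2$, we obtain for $T\le t\le t_1$

$$
\frac12\int_0^t\mathbb E\,m^2\le\int_0^T\mathbb E\,m^2+7\eta\,\mathcal B(t)+C_K\Big(\int_0^t\mathbb E\,m^4+\frac tN\Big). \tag{9}
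$$

*Proof of Theorem 1(a)–(c).* Take $t=t_1$. By (3), $\mathcal B(t)\le C(1+t/N)$, so (9) proves (a). The case $t<T$ is trivial.

Stationary laws also satisfy (3). Apply (a), with $\Lambda'$ in place of $\Lambda$, to each initial state with $|h|\le\Lambda'$. Average over the stationary law, divide by $t$, and let $t\to\infty$. This proves (b), after decreasing $\delta$ and increasing $C_*$.

For a macroscopic trajectory, (a) gives $\int_0^tm^2\le C_*+C_*\int_0^tm^4$. If $C_*\mathcal A^2<1$, it follows that $\int_0^\infty m^2<\infty$. Since $m$ is Lipschitz, $m\to0$. This proves (c). ∎

#### 5. Stability of the resting state

*Proof of Theorem 1(d).* By (4), along the trajectory,

$$\limsup_NS(t)\le\bar S(t):=\epsilon+\beta\,hm\Big|_0^t+\beta c\int_0^tm^2.$$

Let $Y_0=N^{-1}\sum_i(f_i(s,0)-s_i)$, and split the nodes into $\Delta+1$ independent sets. Under $\pi$, the terms belonging to one set are centered and independent given the other spins. The Hoeffding and Hölder inequalities give $\pi(e^{xNY_0})\le e^{Cx^2N}$ for all real $x$. The variational formula for entropy then gives $|\mathbb EY_0|\le C\sqrt S$.

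Also, $f_i(s,h)-f_i(s,0)$ lies between $\kappa h$ and $\beta h$ when $|h|\le\Lambda'$. The trajectory therefore satisfies, almost everywhere,

$$
\dot m=\chi(t)\,h+O\big(\sqrt{\bar S}\big),\qquad\kappa\le\chi\le\beta. \tag{10}
$$

Gronwall's inequality gives $|m|+|h|\le C_T\sqrt\epsilon$ on $[0,T+1]$.

Fix a small $a'>0$, and suppose that $|h|$ first reaches $a'$ at a time $t_*$. For small $\epsilon$ we have $t_*>T+1$. Since $m$ is 2-Lipschitz and $\dot h=-cm$, we have $m^2\le8a'/c$ on $[1,t_*]$. For small $a'$, the quartic term in the limit of (9) can thus be absorbed into the left side.

At time $t_*$ we have $hm=-(h^2)'/(2c)\le0$. So (9) gives $\int_0^{t_*}m^2\le C_K\epsilon$. By Lipschitz continuity, $|m|$ and $\bar S$ are at most $C_K\epsilon^{1/3}$ on $[0,t_*]$. In particular, $h$ is within $C_K\epsilon^{1/3}$ of $\pm a'$ on $[t_*-1,t_*]$. Integrating (10) over this interval gives $\kappa a'\le C_K\epsilon^{1/6}$, which is false for small $\epsilon$.

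Hence $|h|<a'$ and $m^2\le8a'/c$ at all times. Taking $a'$ small and applying (c) completes the proof. ∎

### B. Discontinuous onset on lattices

Theorem 1 allows large oscillations. They do occur, even on a ring, where there is no equilibrium transition.

**Theorem 2.** *Consider the nearest-neighbor tori of dimension $d\ge1$ with $J_{ij}=1$, started from $s\equiv1$ and $h=0$. There is $c_0(d)>0$ such that, for each $0<c<c_0$, there are $0<\beta_0<\beta_1$ and $a_*>0$ for which every macroscopic trajectory satisfies the following.*

*(a) If $0<\beta\le\beta_0$, then $\mathcal A=0$.*

*(b) If $\beta\ge\beta_1$, then $m$ passes alternately above $0.9$ and below $-0.9$ forever, at intervals of at most $C(d)/c$.*

*(c) For every $\beta>0$, $\mathcal A\notin(0,a_*)$.*

So the amplitude cannot depend continuously on the temperature. By Theorem 1(d), the low-temperature rhythm coexists with stable rest.

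*Proof.* Put $z=2d$. In this proof $C$ and $\kappa$ depend only on $d$.

(a) Assume $\beta z\le1/2$ and $\beta c<1/4$. Let $\mu_N(h)$ be the equilibrium magnetization, which is odd and increasing. On $[0,t]$, couple the spins to the equilibrium dynamics at the constant field $h(t)$. The expected fraction $x$ of disagreements obeys

$$\dot x(u)\le-\tfrac12x(u)+\tfrac\beta2|h(u)-h(t)|+o(1).$$

Hence

$$
|m(t)-\mu_N(h(t))|\le2e^{-t/2}+2\beta c\int_0^te^{-(t-u)/2}|m(u)|\,du+o(1).
$$

Moreover, $c\int_0^tm\,\mu_N(h)\,du=-\int_0^{h(t)}\mu_N\le0$. Young's convolution inequality now gives $\int_0^tm^2\le4+4\beta c\int_0^tm^2$. So $m$ is square integrable, and $m\to0$.

(b) Put $\theta=c/20$ and $T=4z/c$. Realize each update with a uniform variable on $[0,1]$. Call the update *exceptional* if this variable is within $e^{-\beta\theta}$ of $0$ or $1$. Any other update follows the sign of the local field whenever that field has modulus at least $\theta/2$.

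Influence travels along paths of successive updates. The expected number of such paths of length $n$ from a given site in time $T+1$ is at most $(z(T+1))^n/n!$. A site therefore influences at most $CT^d$ sites on average in that time. The density of sites influenced by exceptional updates in such an interval is at most $CT^{d+1}e^{-\beta\theta}$.

Let $\epsilon=2e^{-\kappa/c}$, with $\kappa$ fixed in the last step below. Choose $c$ so small that $CT^d\epsilon\le1/200$. Then choose $\beta_1$ so that $CT^{d+1}e^{-\beta_1\theta}\le\epsilon/2$.

Suppose that at time $t_0$ the density of minus spins is at most $\epsilon$ and $h(t_0)\in[0,z-1]$. This holds at time zero. We show that the sign-reversed statement holds within time $2T+1$.

*Holding.* Let $t_1$ be the first time after $t_0$ at which $h=-z+\theta$. Before $t_1$, a nonexceptional update of a site whose neighbors are all plus gives plus. Every minus spin is thus influenced by a minus spin at time $t_0$ or by an exceptional update. So $m\ge0.98$ until $\min(t_1,t_0+T)$. The field falls at rate at least $0.98c$, and therefore $t_1<t_0+T$.

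*Ignition.* Since $|\dot m|\le2$,

$$h(t_1+u)\le-z+\theta-c(0.98u-u^2)\le-z-\theta\qquad\text{for }\tfrac18\le u\le\tfrac14.$$

Every nonexceptional update in this window gives minus. Each site is updated in the window independently, with probability greater than $0.1$. Put $t_2=t_1+1/4$.

*Invasion.* Let $t_3$ be the first time after $t_2$ at which $h=-z+1$. Then $t_3\ge t_2+1/c$. On $[t_2,t_3]$, a nonexceptional update gives plus only if all neighbors are plus.

Trace a site backward from time $t_2+u$ to time $t_2$, replacing each updated site by all its neighbors. Call the resulting set $A_u$. Barring exceptional updates, the original site is plus only if no site of $A_u$ was updated in the ignition window. This has probability at most $\mathbb E\,0.9^{|A_u|}$.

In the limit $N\to\infty$ the backward process lives on $\mathbb Z^d$. Its largest first coordinate never decreases, and increases at rate at least one. Every site it has visited is occupied or adjacent to an occupied site, because vacating one endpoint of an edge fills the other. So $(z+1)|A_u|$ dominates a Poisson variable of mean $u$. This gives $\mathbb E\,0.9^{|A_u|}\le e^{-\kappa u}$, with $\kappa=1-0.9^{1/(z+1)}$.

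The density of plus spins at time $t_2+u$ is therefore at most $e^{-\kappa u}+\epsilon/2$, for $u\le\min(T,t_3-t_2)$. After a time depending only on $d$, we have $m\le-1/2$ and $\dot h\ge c/2$. For small $c$ this forces $t_3<t_2+T$. At time $t_3$ the plus density is at most $\epsilon$ and $h=-(z-1)$. Induction and spin-flip symmetry prove (b).

(c) Apply Theorem 1(c) on $[\beta_0,\beta_1]$, and use (a) and (b) elsewhere. ∎

### C. Small periodic orbits on expanders

The locality assumption in Theorem 1 cannot be dropped.

**Theorem 3.** *For every $\gamma>0$ there are $\lambda_0,C>0$ with the following property. Consider a sequence of $z$-regular graphs with $J_{ij}=1$ and $c=\gamma z$. Suppose that all adjacency eigenvalues but one have modulus at most $\lambda z$, where $\lambda\le\lambda_0$. Then, for every $a\in(0,\lambda]$, there is a $\beta$ that admits a periodic macroscopic trajectory, of angular frequency $\Omega$, with*

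$$
|\beta z-1|\le C\lambda,\qquad|\Omega-\sqrt\gamma|\le C\lambda,\qquad a/C\le\mathcal A\le Ca.
$$

By Friedman's theorem [16], random $z$-regular graphs satisfy the eigenvalue bound with $\lambda=2/\sqrt z$, with probability tending to one. For large even $z$, they therefore have arbitrarily small cycles. The torus of dimension $z/2$ has the same degrees, but at the same feedback strength and over the same range of $\beta$ it has an amplitude gap.

In this subsection, constants depend only on $\gamma$, and $o(1)$ refers to $N\to\infty$ on a fixed time interval. A bar denotes an average over nodes, and $P$ is the adjacency matrix divided by $z$. Taking the trace of $P^2$ shows that $1/z\le\lambda^2$. Every vector $g$ satisfies

$$
\overline{(Pg-\bar g)^2}\le\lambda^2\,\overline{g^2}. \tag{11}
$$

#### 1. The correction to mean field has fading memory

We first force the mean magnetization to follow a prescribed path. An *input* is a triple of functions $X=(x,H,b)$ with $|x|+|\dot x|+|H|\le C\lambda$ and $0\le b\le2$. Start at time $t_0$ from independent spins of mean $x(t_0)$, and use the generator

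$$
L=\sum_i(f_i+v-s_i)\partial_i,\qquad f_i=\tanh\big(b(Ps)_i+H\big),\qquad v=\dot x+x-\mathbb E\bar f .
$$

Then $\mathbb E\,m=x$. The correction to mean field is

$$R=\mathbb E\bar f-\tanh(bx+H).$$

As long as $\operatorname{Var}m\le\lambda^2$, (11) gives $|R|+|v|\le C\lambda$. For small $\lambda_0$ we then have $|f_i+v|\le1-\kappa$. Lemma A now gives $\operatorname{Var}m=o(1)$. By continuity, these bounds hold on any bounded interval once $N$ is large.

**Lemma 5.** *For small $\lambda_0$, any two inputs satisfy*

$$
|R(t)-R'(t)|\le C\lambda\sup_{t_0\le u\le t}e^{-(t-u)/4}|X(u)-X'(u)|+o(1). \tag{12}
$$

*Proof.* The inputs form a convex set, so it suffices to bound the derivative, denoted by $\delta$, along a segment. We use a gradient estimate of Bakry–Émery type [17], with a multiplier that removes the uniform mode.

Solve the linear backward equation

$$
(\partial_u+L)G=\zeta(u)M,\qquad G(t)=\sum_if_i-\zeta_0M.
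$$

Here $g_i=\partial_iG$, $A_i=\sum_{j\sim i}\partial_if_j\cdot g_j(s^i)$ and $\zeta=\mathbb E\bar A$. The number $\zeta_0$ is chosen so that $\mathbb E\bar g(t)=0$. The commutation formula (A1) gives

$$
(\partial_u+L)g_i=g_i-A_i+\zeta. \tag{13}
$$

Thus $\frac d{du}\mathbb E\bar g=\mathbb E\bar g$, and $\mathbb E\bar g$ vanishes at all times. Since $|\zeta|\le2[G]_1$, Lemma A and Gronwall's inequality bound $[G]_2$ uniformly in $N$. So $[\bar g]_1=O(1/N)$, and Lemma A gives $\mathbb E(\bar g)^2=o(1)$.

Put $V=\mathbb E\,\overline{g^2}$, $Q_i^2=\sum_j(\partial_jg_i)^2$ and $Q=N^{-1}\sum_i\mathbb E\,Q_i^2$. For neighbors $i$ and $j$,

$$\partial_if_j=\frac bz(1-f_j^2)+O(z^{-2}),\qquad g_j(s^i)=g_j-2s_i\,\partial_jg_i.$$

Therefore

$$
A_i=b\,\big(P[(1-f^2)g]\big)_i+O(\lambda^2)\,(P|g|)_i+O(\lambda)\,Q_i .
$$

It follows that $|\zeta|\le C\sqrt{V+Q}$. Moving the symmetric matrix $P$ onto $g$ and using (11) also gives $|\mathbb E\,\overline{gA}|\le C\lambda(V+Q)+o(1)$.

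The flip rates are at least $\kappa/2$, and a flip of spin $j$ changes $g_i$ by $2|\partial_jg_i|$. So (13) implies

$$
\dot V\ge2V-2\,\mathbb E\,\overline{gA}+2\kappa Q\ge V+\kappa Q-o(1).
$$

At the final time, (11) gives $V(t)\le C\lambda^2$ and $\zeta_0=b\operatorname{sech}^2(bx+H)+O(\lambda)$. Consequently

$$
V(u)\le C\lambda^2e^{-(t-u)}+o(1),\qquad\int_{t_0}^te^{t-u}Q\,du\le C\lambda^2+o(1). \tag{14}
$$

Now pair the variation of the master equation with $G$. The variations of $v$ and of the initial law are multiplied by $\mathbb E\bar g=0$, so they drop out. With $\delta f_i$ denoting the variation at fixed spins, we get

$$
\delta\,\mathbb E\bar f(t)=\mathbb E\,\overline{\delta f}(t)+\zeta_0\,\delta x(t)+\int_{t_0}^t\big(\zeta\,\delta x+\mathbb E\,\overline{g\,\delta f}\big)\,du.
$$

By (11), the first two terms equal $\delta\tanh(bx+H)$ up to $C\lambda|\delta X(t)|$. The integrand is at most $C\sqrt{V+Q}\,|\delta X(u)|$ in modulus. Cauchy–Schwarz and (14) give (12). ∎

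When $b=0$, the spins remain independent. Starting at $t_0$ is thus the same as starting earlier with $b=0$ before $t_0$. By (12), moving the starting time further back changes $R(t)$ by at most $C\lambda e^{-(t-t_0)/4}+o(1)$.

For an input on the whole line, let $N\to\infty$ along a fixed nonprincipal ultrafilter, and then let $t_0\to-\infty$. This defines a limit $\mathcal R[X]$ of $R$. It commutes with time shifts and satisfies (12) without the error term. By spin-flip symmetry, $\mathcal R[0,0,b]=0$.

#### 2. Construction of the orbit

*Proof of Theorem 3.* Consider triples $(b,\Omega,y)$ with $|b-1|\le1/2$ and $\sqrt\gamma/2\le\Omega\le2\sqrt\gamma$. The function $y$ is $2\pi$-periodic and orthogonal to $\cos$ and $\sin$. We require $|y|$, $|y'|$ and the Lipschitz constant of $y'$ to be at most one. These triples form a compact convex subset of $\mathbb R^2\times C^1$.

Each triple defines an input with constant $b$:

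$$
H(t)=a\,[\cos\Omega t+y(\Omega t)],\qquad x=-\dot H/(\gamma b).
$$

With $\beta=b/z$ and $h=H/\beta$, the second relation is the feedback rule $\dot h=-cx$. The control $v$ vanishes in the limit exactly when

$$
\ddot H+(1-b)\dot H+\gamma bH=-\gamma b\,\big[\tanh(bx+H)-bx-H+\mathcal R\big]=:a\,n(\Omega t). \tag{15}
$$

By the properties of $\mathcal R$, the function $n$ is continuous and $2\pi$-periodic, with $|n|\le C\lambda$. It depends continuously on the triple in the supremum norm.

Write $n=n_c\cos+n_s\sin+n^\perp$. Map the triple to $(b_*,\Omega_*,y_*)$, where

$$
b_*=1+n_s/\Omega,\qquad\Omega_*=\sqrt{\gamma b_*-n_c},\qquad
\Omega_*^2y_*''+(1-b_*)\Omega_*y_*'+\gamma b_*y_*=n^\perp .
$$

The last operator differs by $O(\lambda)$ from $\gamma(\partial^2+1)$, which is invertible from $C^2$ to $C^0$ on periodic functions orthogonal to $\cos$ and $\sin$. Hence

$$|b_*-1|+|\Omega_*-\sqrt\gamma|+\|y_*\|_{C^2}\le C\lambda.$$

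For small $\lambda_0$, the map is continuous and sends the set of triples into itself. Schauder's theorem gives a fixed point, which solves (15).

It remains to realize this solution in the feedback process. For this input, $v=\mathcal R-R$, and $R$ is Lipschitz in time uniformly in $N$. Given $T$ and $\epsilon$, we can therefore choose $t_0$ very negative and then $N$ large so that $|v|+\mathbb E|m-x|\le\epsilon$ on $[0,T]$.

Start the process (1) from the controlled spins at time zero, with field $H(0)/\beta$. By Lemma A(iii), it follows $(x,H/\beta)$ on $[0,T]$ with an error that vanishes with $\epsilon$. A diagonal choice with $T\to\infty$ makes $(x,H/\beta)$ a macroscopic trajectory. The bounds on $\mathcal A$ follow from the formula for $x$. ∎

## III. Conclusion

The degree distribution does not determine how a feedback Ising network begins to oscillate. On local networks of bounded degree, a weakly driven state is close to an equilibrium of finite blocks. A fixed share of its response then relaxes at rates of order one, and this damps every small oscillation. There is no dimension above which the mean-field Hopf bifurcation returns, and a sufficiently small density of shortcuts does not restore it. Strong expansion does restore small periodic orbits.

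The constants in Theorem 1 depend on the degree bound and on the feedback strength, and we have not estimated them. The amplitude gap may be very small for large degrees or slow feedback. In particular, the theorem does not conflict with the simulations of Ref. [3], where $c=1/N$. It does not apply to the Erdős–Rényi and scale-free graphs of Ref. [5].

We have not shown that the lattice rhythm of Theorem 2 is exactly periodic, nor determined the stability of the cycles in Theorem 3. It would also be of interest to find the density of long-range connections at which small cycles first appear, and to treat unbounded degrees and asymmetric synapses.

## Appendix A: Finite-time estimates

These estimates are standard for spin systems [18].

**Lemma A.** *Let $L=\sum_{i\in V'}(f_i+v-s_i)\partial_i$ for a set of nodes $V'$. Let $h$, $v$ and $\beta\in[0,\Lambda]$ be prescribed functions of time with $|f_i+v|\le1$. On time intervals of length at most $T$:*

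*(i) The propagator multiplies each of $[\,\cdot\,]_1$, $[\,\cdot\,]_2$ and $[\,\cdot\,]_*$ by at most $C_T$.*

*(ii) If the initial spins form independent groups of bounded size, then $\operatorname{Var}F(s(t))\le C_TN[F]_1^2$. Here the constant also depends on the group size.*

*(iii) Suppose that $V'$ contains all nodes, $\beta$ is constant, $\dot h=-cx$ with $c\le\Lambda$, and $|v|+\mathbb E|m-x|\le\epsilon$. Then the feedback process (1), started from the same state, satisfies $\mathbb E|m-x|\le C_T\epsilon$.*

*Proof.* The discrete product rule gives

$$
\partial_iLF=L\partial_iF-\mathbf 1_{i\in V'}\,\partial_iF+\sum_{j\sim i,\ j\in V'}\partial_if_j\cdot(\partial_jF)(s^i), \tag{A1}
$$

with $|\partial_if_j|\le\beta$. The propagator contracts the supremum norm. Duhamel's formula and Gronwall's inequality therefore prove (i) for $[\,\cdot\,]_1$ and $[\,\cdot\,]_*$. The last two terms of (A1) have $[\,\cdot\,]_*\le C[F]_2$. Applying the bound for $[\,\cdot\,]_*$ to the evolution of $\partial_iF$ proves (i) for $[\,\cdot\,]_2$.

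For (ii), the martingale $\mathbb E[F(s(t))\,|\,s(u)]$ jumps at rate at most $N$, by at most $C_T[F]_1$. The Efron–Stein inequality bounds the variance of its initial value.

For (iii), run both processes with the same clocks and uniform variables. Let $q$ be the expected fraction of disagreeing spins. The fields differ in mean absolute value by at most $c\int(2q+\epsilon)$. So $\dot q\le C_T(q+\int q+\epsilon)$, and Gronwall's inequality applies. ∎

To obtain macroscopic trajectories from the initial laws in (ii), solve the master equation together with $\dot h=-c\,\mathbb E\,m$. Apply (ii) and (iii) with $x=\mathbb E\,m$ and $v=0$, and extract a subsequence by the Arzelà–Ascoli theorem. Convergence is uniform on bounded intervals, because $m$ is the sum of a 2-Lipschitz process and a martingale of variance at most $4t/N$.

## Appendix B: Confinement of the field

Put $y=h-cm$ and $W=e^{\theta Ny}$, with $0<\theta\le1$. Let $\mathcal G$ be the generator of (1). A flip of spin $i$ changes $y$ by $2cs_i/N$, so

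$$
\frac{\mathcal GW}W=-\theta cNm+\sum_iw_i\big(e^{2\theta cs_i}-1\big)\le-\theta c\sum_if_i+C\theta^2N.
$$

If $y\ge y_1:=\Delta+\Lambda+1$, then every $f_i$ is at least $\tanh\beta$. For a small fixed $\theta$, this gives

$$\mathcal GW\le-\kappa NW+CNe^{\theta Ny_1}.$$

Hence $\mathbb E\,W(t)\le e^{-\kappa Nt}W(0)+Ce^{\theta Ny_1}$ from any initial state. The same bound holds with $-y$ in place of $y$.

Markov's inequality now proves (3) for $|h(0)|\le\Lambda+1$. Letting $t\to\infty$ proves it for every stationary law. Stationary laws exist by this tightness and the Feller property.
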